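# Testing Approximately Self-Reducible Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient testers for samplers rely on an assumption that they cannot check: on a restricted instance, the sampler must return a conditional sample of its own original output. Bhattacharyya, Chakraborty, Pote, Sarkar and Sen call this property self-reducibility, and use it to estimate the variation distance between a sampler on $\{0,1\}^n$ and a known target. Even provably almost-uniform samplers need not have it exactly.

We study how much self-reducibility is needed. Suppose that the restricted outputs have squared Hellinger error $\theta$. We show that estimators which condition only on prefixes need $2^{\Omega(\theta n)}$ samples. We then give an estimator, $\mathsf{RobustProbeEst}$, that uses polynomially many samples. At fixed accuracy it tolerates $\theta=\Omega(1/(\sqrt n\log n))$ for every target, $\theta=\Omega(1/\log^2 n)$ for the linear extensions of every poset, and $\theta=\Omega(1/\log n)$ for spectrally independent, positively correlated and affine targets. The last bound is optimal up to a factor $O(\log\log n)$: above it, even the uniform target requires $\exp(n^{\Omega(\theta)})$ samples.

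## 1 Introduction

Samplers for combinatorial objects are often deployed without a proof that they produce the intended distribution. Their outputs alone cannot settle the matter, since a random set of $2^{n/2}$ strings looks like all of $\{0,1\}^n$ until a sample repeats. Testers therefore run the sampler on modified instances and interpret the answers as conditional samples.

Chakraborty and Meel (2019) introduced this approach for CNF samplers. Bhattacharyya et al. (2024) extended it to problems such as linear extensions, where the available modification is to fix some output coordinates. Their algorithm $\mathsf{CubeProbeEst}$ estimates the distance from a known target within $\zeta$ using $\widetilde O(n^2/\zeta^4)$ samples. Its guarantee requires the restricted outputs to be exactly the conditionals of the original output, which they list as a limitation.

This requirement concerns the implementation, and it does not follow from self-reducibility of the problem. A Markov chain stopped near stationarity makes a different small error on each instance. Heuristic samplers, including those in the experiments of Bhattacharyya et al., come with no guarantee relating their errors on different instances. Since $\mathsf{CubeProbeEst}$ multiplies estimates from $n$ instances, such errors accumulate. This leads us to ask: *How nearly self-reducible must a sampler be for its quality to be measurable with polynomially many samples?*

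For several large classes of targets, we show that the answer is $1/\log n$, up to a factor $\log\log n$. The classes include targets with long-range correlations, such as ferromagnetic Ising models at any temperature.

**Organization.** Sections 2 and 3 give the model and the results. Sections 4 and 5 describe the estimator and the tester. All proofs of the theorems are in the supplementary material.

## 2 Preliminaries

Throughout, $n\ge2$. A *subcube* $\rho\subseteq\{0,1\}^n$ is obtained by fixing some coordinates, and $P|_\rho$ is $P$ conditioned on $\rho$. We write $a_+=\max(a,0)$. The Hellinger distance is the metric given by
$$d_H^2(P,Q)=\tfrac12\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2=1-\sum_x\sqrt{P(x)Q(x)}.$$
It satisfies $d_H^2\le d_{TV}$.

**Samplers.** Fix an input to the sampler. We can restrict it to any subcube $\rho$, for example by adding unit clauses to a formula or relations to a poset. On the restricted input, each call returns an independent sample from an unknown distribution $D_\rho$ on $\rho$. We write $P=D_{\{0,1\}^n}$ for the original output, and $Q$ for the known target.

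**Definition 1 (Approximately self-reducible sampler).** A sampler is *$\theta$-self-reducible* if, for every decision tree on $\{0,1\}^n$,
$$\sum_{\text{leaves }\rho}P(\rho)\,d_H^2(D_\rho,P|_\rho)\le\theta .$$

The case $\theta=0$ is exact subcube conditioning. It suffices that $d_H^2(D_\rho,P|_\rho)\le\theta$, or $d_{TV}(D_\rho,P|_\rho)\le\theta$, on every subcube.

Accurate samplers satisfy the definition automatically. Suppose that $d_{TV}(D_\rho,Q|_\rho)\le\epsilon$ for all $\rho$, where we set $Q|_\rho=D_\rho$ if $Q(\rho)=0$. Given a tree, let $Q'=\sum_\rho P(\rho)Q|_\rho$. Then $d_{TV}(Q,Q')\le\epsilon$, so
$$\sum_\rho P(\rho)\,d_{TV}(P|_\rho,Q|_\rho)=d_{TV}(P,Q')\le2\epsilon.$$
Hence the sampler is $3\epsilon$-self-reducible.

**Pinning schedules.** Our estimator gradually reveals the coordinates of a point $x\in\operatorname{supp}Q$. Let $\mathcal F_t$ be the history after $t$ steps, where $\mathcal F_0$ may contain coins independent of $x$. Let $\rho_t$ be the subcube fixed by the revealed coordinates, and let $Q_t=Q|_{\rho_t}$. We write $\mathbb E_t$ and $\operatorname{Var}_t$ for the mean and variance under $Q_t$.

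**Definition 2 (Schedule).** A *schedule* for $Q$ is a fixed sequence of steps of two types.

- In a *slow step*, the history determines rates $\lambda_i\in[0,1]$ such that
$$\sum_i\lambda_i\operatorname{Var}_t\big(\mathbb E_t[u\mid x_i]\big)\le\operatorname{Var}_t(u)\quad\text{for every function }u.\tag{1}$$
A uniform $i\in[n]$ is drawn, and $x_i$ is revealed with probability $\lambda_i$.
- In a *closing step*, the history determines a set $I$, and $x_I$ is revealed. The *risk* of the step is $\mathbb E\sum_{i\in I}\operatorname{Var}_t(x_i)$, for $x\sim Q$.

The last step is a closing step with $I=[n]$. A *$(T,r)$-schedule* has at most $nT$ slow steps and at most $T$ closing steps, each of risk at most $r$.

**Classes of targets.** We call $Q$ *$b$-spectrally independent*, for $b\ge1$, if under every $Q|_\rho$ the correlation matrix of the nonconstant coordinates has norm at most $b$ (Anari, Liu and Oveis Gharan 2020). Product distributions and uniform spanning trees have $b=O(1)$.

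We call $Q$ *positively correlated* if, after a fixed set of coordinates is complemented, all covariances are nonnegative under every $Q|_\rho$. By the FKG inequality, examples include ferromagnetic Ising models and uniform independent sets of bipartite graphs.

A linear extension of a poset is encoded by one bit for each of the $n$ incomparable pairs.

## 3 Our Results

Our main theorem says that the tolerable error is inversely proportional to the length of a schedule. The schedule depends only on the target.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\zeta\in(0,1/3]$ and $\delta\in(0,1)$, and let $Q$ have a $(T,r)$-schedule with $r\le(\zeta/(nT))^C$. Then $\mathsf{RobustProbeEst}$ takes at most $(nT/\zeta)^C\log(2/\delta)$ samples. With probability at least $1-\delta$, its output $\widehat d$ satisfies:*

1. *$\widehat d\le d_{TV}(P,Q)+\zeta$, for every sampler;*
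2. *$\widehat d\ge d_{TV}(P,Q)-\zeta$, if the sampler is $\theta$-self-reducible with $\theta\le\zeta^C/T$.*

**Theorem 2.** *For every $r\in(0,1/2)$, the following targets have $(T,r)$-schedules.*

| Target $Q$ | $T$ | Tolerated $\theta$ at fixed $\zeta$ |
|---|---|---|
| Arbitrary | $O(\sqrt n\log(n/r))$ | $\Omega(1/(\sqrt n\log n))$ |
| Uniform on the linear extensions of a poset | $O(\log^2(n/r))$ | $\Omega(1/\log^2n)$ |
| $b$-spectrally independent | $O(b\log(n/r))$ | $\Omega(1/(b\log n))$ |
| Positively correlated | $O(\log(n/r))$ | $\Omega(1/\log n)$ |
| Uniform on an affine subspace of $\mathbb F_2^n$ | $O(\log(n/r))$ | $\Omega(1/\log n)$ |

The last column follows from Theorem 1 by taking $r$ to be a large constant power of $\zeta/n$.

For the lower bounds, say that an algorithm *tests uniformity at error $\theta$* if it does both of the following with probability at least $2/3$:

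- It accepts the sampler for which every $D_\rho$ is uniform.
- It rejects every sampler whose output $P$ is $0.99$-far from uniform and which satisfies $d_H^2(D_\rho,P|_\rho)\le\theta$ on every subcube.

**Theorem 3.** *There are constants $c,C>0$ such that, for large $n$ and $C\log\log n/\log n\le\theta\le1$, testing uniformity at error $\theta$ requires $\exp(n^{c\theta})$ samples.*

**Theorem 4.** *Let $n\ge100$ and $100/n\le\theta\le1$. An algorithm that fixes only prefixes needs $2^{\theta n/100-2}$ samples to test uniformity at error $\theta$.*

**Novelty in Our Contributions.**

- Theorems 1–3 determine the tolerable error for the last three classes, with $b=O(1)$, up to a factor $O(\log\log n)$. Theorem 3 also applies to linear extensions, because a stack of $n$ two-element antichains has extension set $\{0,1\}^n$. In particular, no constant error is tolerable.
- For every target, the estimator tolerates an error at which prefix methods need $\exp(\widetilde\Omega(\sqrt n))$ samples even on the uniform target.
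- A large estimate certifies that the sampler is inaccurate, with no self-reducibility assumption.

### 3.1 Related Works

Subcube conditioning was developed by Bhattacharyya and Chakraborty (2018). The closest distance estimators are those of Bhattacharyya et al. (2024), Kumar, Meel and Pote (2023), Adar (2025), and Price et al. (2026). All of them condition on prefixes, so Theorem 4 applies to their use of samples. Price et al. also allow noisy probability values, but that noise is unbiased and can be averaged away. Our errors persist under repetition.

Meel, Pote and Chakraborty (2020) call the analogous assumption for pair conditioning *subquery consistency*, and ask whether it can be checked. We do not check consistency. We determine how far it can be relaxed.

Our schedules are localization schemes in the sense of Chen and Eldan (2022). Condition (1) plays the role of the covariance normalization of Eldan (2013). The $\sqrt n$ schedule is a variant of the pinning lemma (Montanari 2008; Raghavendra and Tan 2012). Revealing random coordinates in blocks also underlies parallel sampling (Anari, Gao and Rubinstein 2024) and schedules for masked diffusion (Chen, Cong and Li 2025).

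Our learning step is the portfolio update of Helmbold et al. (1998), analyzed in the spirit of the competitive optimality theorem of Bell and Cover (1980). Theorem 4 adapts the random-sign tree of Adar (2025).

## 4 Estimator of Approximately Self-reducible Samplers

Let $\epsilon=c_0\zeta^2$ for a small absolute constant $c_0$, and let $H=\epsilon^{-3}$. We cut the schedule at *grid times* $0=t_0<\dots<t_L=\tau$, where $L\le T/\zeta^{O(1)}$. While revealing a point, we consult the sampler only at grid times.

At each grid time we place a bet on the outcome of the next block. Section B.1 defines a finite family $\mathcal V$ of *positions* $V:\{0,1\}^n\to[\epsilon,\infty)$. A position is *admissible* at $t_j$ if $\mathbb E_{t_j}V\le H$. Its payoff is the following function of the block's history:
$$e_V=\frac1{\mathbb E_{t_j}V}\cdot\begin{cases}H&\text{if }\mathbb E_tV\ge H\text{ for some }t\in[t_j,t_{j+1}],\\ \mathbb E_{t_{j+1}}V&\text{otherwise.}\end{cases}$$
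Put $\kappa=H/\epsilon$. Then $e_V\in[1/\kappa,\kappa]$. When $x\sim Q$, optional stopping shows that $e_V$ has conditional mean at most $1$.

A *filter* is a randomized procedure that accepts or rejects a point, and always rejects outside $\operatorname{supp}Q$. Every call below uses fresh randomness. The number $m$ is set in Section B.1.

**Algorithm 1: $\mathsf{RobustProbeEst}(\zeta,\delta)$**

1. Set $k=\lceil\epsilon^{-2}\ln(6/\delta)\rceil$.
2. Let $F_0$ accept $x$ if $Q(x)>0$.
3. Let $F_1$ accept $x$ if $Q(x)>0$ and $\mathsf{Score}(F_0,x)\le1/\epsilon$.
4. Let $\widehat Z$ be the fraction of $k$ samples from $P$ that $F_1$ accepts.
5. *Flag* a point $x$ if $F_1$ rejects it, or else if $\widehat Z\cdot\mathsf{Score}(F_1,x)>1$.
6. Return the flagged fraction of $k$ new samples from $P$, minus the flagged fraction of $k$ samples from $Q$.

**Algorithm 2: $\mathsf{Score}(F,x)$**

1. Set $s=1$ and start the schedule.
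2. For each block, obtain $\widehat e$ from $\mathsf{Learn}(F,\text{current history})$. Run the block on $x$, and multiply $s$ by the value of $\widehat e$ on the outcome.
3. Return $s$.

**Algorithm 3: $\mathsf{Learn}(F,\text{history with subcube }\rho)$**

1. Give every admissible position weight $1$.
2. For $l=1,\dots,m$:
   - Let $\bar e_l$ be the weighted average of the payoffs $e_V$.
   - Draw $y\sim D_\rho$. If $F$ rejects $y$, set all gains to $0$.
   - Otherwise simulate the next block on $y$, with outcome $z$. The gain of $V$ is $e_V(z)/\bar e_l(z)-1$.
   - Multiply each weight by $\exp\big(\kappa^{-2}\sqrt{8\ln|\mathcal V|/m}\cdot\text{gain}\big)$.
3. Return $\bar e_l$ for a uniform $l\in[m]$.

### 4.1 High-level Technical Overview

$\mathsf{Score}$ is the wealth of a gambler who bets against the hypothesis $x\sim Q$. The learned bets compete with every sequence of admissible positions, and the sampler's error is charged once per block. The total charge is therefore proportional to $L\theta$.

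The main task is to show that some sequence of positions earns the likelihood ratio $f=P/Q$, up to the ceiling $H$, although it changes only $L$ times. The effect of revealing one coordinate depends only on the projection of $f$ onto affine functions. For bounded $f$, these projections have bounded total squared movement. Condition (1) then makes it cheap to use an outdated projection throughout a block.

For unbounded $f$ this argument fails. If $P$ is uniform on a random code, the likelihood ratio of the revealed coordinates can stay near $1$ for a long time and then explode within one block. We handle this with a truncated regression that *freezes* a halfspace of points before they can cause such a jump, as in a Calderón–Zygmund decomposition. A Perron–Frobenius argument shows that a frozen point usually still lies in a simple set of small $Q_t$-mass at the next grid time. The gambler bets on that set.

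The resulting score is large where $f$ is large, but it can overestimate $f$ elsewhere. We therefore use it twice. The first use filters out the points where $f$ is very large. The second estimates the density of what remains.

## 5 From Estimator to Tester

Given $0\le\eta_1<\eta_2\le1$, the algorithm $\mathsf{RobustProbeTester}$ runs the estimator with $\zeta=(\eta_2-\eta_1)/3$. It rejects if $\widehat d>(\eta_1+\eta_2)/2$.

**Theorem 5.** *Under the hypothesis on $Q$ in Theorem 1, and with the same sample bound, each of the following holds with probability at least $1-\delta$. The tester accepts any sampler with $d_{TV}(P,Q)\le\eta_1$. It rejects any $(\zeta^C/T)$-self-reducible sampler with $d_{TV}(P,Q)\ge\eta_2$.*

## 6 Conclusion

Inverse-polylogarithmic self-reducibility suffices to measure the quality of samplers for linear extensions and several other broad classes of targets. Constant error does not suffice, and the improvement requires subcubes other than prefixes.

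**Limitations of our work.** The results concern sample complexity. The polynomial has large degree, the algorithm takes exponential time, and we report no experiments. We need approximate consistency on general subcubes, whereas $\mathsf{CubeProbeEst}$ needs exact consistency on prefixes. We do not know whether inverse-polylogarithmic error is tolerable for every target.

---

# SUPPLEMENTARY MATERIAL

## A Useful Facts and Concentration Bounds

- **Bounded differences.** If a function of independent variables changes by at most $c_i$ in variable $i$, it exceeds its mean by $u$ with probability at most $\exp(-2u^2/\sum c_i^2)$. Hoeffding's bound $\exp(-2u^2/k)$ for a sum of $k$ bits also holds when sampling without replacement.
- **Harris's inequality.** Nonnegative decreasing functions $f_i$ of independent bits satisfy $\mathbb E\prod f_i\ge\prod\mathbb Ef_i$.
- **Exponential weights** (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Consider at most $K$ experts, with gains in an interval of length $g$. With rate $g^{-1}\sqrt{8\ln K/m}$, the regret over any $m$ rounds is at most $g\sqrt{m\ln K/2}$.
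- **Sign patterns** (Warren 1968; Pollack and Roy 1993). Any $p$ real polynomials of degree at most $d$ in $v$ variables realize at most $(O(dp))^v$ patterns in $\{-,0,+\}^p$. In particular, $\{0,1\}^n$ has $2^{O(n^2)}$ halfspaces.
- **XYZ inequality** (Shepp 1982). In a uniform linear extension of a finite poset, the events $\{p<a\}$ and $\{p<b\}$ have nonnegative covariance, for all elements $p,a,b$.

## B Analysis of Estimator $\mathsf{RobustProbeEst}$

Unless stated otherwise, $\Pr$ and $\mathbb E$ refer to running the schedule on $x\sim Q$. The law of $x$ given $\mathcal F_t$ is then $Q_t$. For a history-dependent function $u$, we abbreviate $\mathbb E[u(x)]$ to $\mathbb Eu$. At a slow step, (1) says that every function $u$ determined by $\mathcal F_t$ satisfies
$$\mathbb E\big[(\mathbb E_{t+1}u-\mathbb E_tu)^2\mid\mathcal F_t\big]\le\tfrac1n\operatorname{Var}_t(u).\tag{2}$$

### B.1 Parameters and Positions

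Set
$$\alpha=\frac{\epsilon^2}{5H},\qquad M=\frac{4H}{\alpha\epsilon},\qquad \nu=\frac{\epsilon^2}H,\qquad\gamma=\frac{\nu^2}{18M},\qquad N=\lfloor\gamma n\rfloor+1.$$
Note that $\gamma\le\alpha$. Each closing step forms its own block. Each run of slow steps is cut into as few blocks of at most $N$ steps as possible. Thus $L\le3T/\gamma$ and $t_{L-1}=\tau-1$.

Set $\beta=\nu/(18L)$. For $a\ge0$, let $[a]_\beta$ be $\min(a,M/\beta)$ rounded down to a multiple of $\beta$.

A *union set* is a union of at most $\tau$ halfspaces. A *rational set* has the form $\{y:p_y\le(2\alpha/\epsilon)q_y\}$. Here $(p_y,q_y)$ is obtained from $(1,1)$ by a sequence of at most $2\tau$ operations
$$(p,q)\mapsto\big(p,\ q+p\,\mathbf 1_{A\setminus A'}(y)/\alpha\big)\quad\text{or}\quad(p,q)\mapsto\big(p+q/n,\ q\,\ell(y)\big),\tag{3}$$
where $A,A'$ are union sets and $\ell$ is affine. The sequence is the same for all $y$.

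The family $\mathcal V$ consists of the functions
$$V=c+H\mathbf 1_B+[\phi_+]_\beta\,\mathbf 1_{A^c}.$$
Here $c\in\beta\mathbb Z\cap[\epsilon,H]$, $\phi$ is affine, and $A$ is a union set. The set $B$ is a union set, possibly joined with one rational set. Constant positions are included and have payoff $1$.

Finally, let $m$ be the least integer with $\kappa^2\sqrt{\ln|\mathcal V|/m}\le\epsilon^2/(2L)$. For large $C$, the hypotheses of Theorem 1 on $r$ and $\theta$ give, respectively,
$$16T\sqrt{Mnr}\le\nu/3\qquad\text{and}\qquad\theta\le\epsilon^2/(6\kappa L).\tag{4}$$

### B.2 Existence of Good Bets

The first lemma shows that evidence against a point survives a slow step. It holds for each point separately, however unlikely that point is under $Q$.

**Lemma 6.** *At a slow step, let $w$ be determined by $\mathcal F_t$ and positive on $\operatorname{supp}Q_t$, with $\mu=\mathbb E_t[1/w]\ge1$. There is an affine $\ell$, determined by $\mathcal F_{t+1}$ and positive on $\operatorname{supp}Q_t$, such that $w'=(w+1/n)/\ell$ satisfies*
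$$\mathbb E_{t+1}[1/w']=\mu,\qquad \mathbb E[w'(y)\mid\mathcal F_t,\ x=y]\le w(y)+1/n\quad\text{for all }y\in\operatorname{supp}Q_t.$$

*Proof.* Define $Kv(y)=\mathbb E[\mathbb E_{t+1}v\mid\mathcal F_t,x=y]$ and $Jv=Kv+\frac1n\mathbb E_tv$. Both are affine in $y$, because at most one coordinate is revealed.

The matrix of $J$ on $\operatorname{supp}Q_t$ has positive entries. By the Perron–Frobenius theorem, there are $v>0$ and $\chi>0$ with
$$Jv=\chi\mu\,(w+1/n)\,v.$$
By (2) and Cauchy–Schwarz,
$$\mathbb E_t[vJv]\le(\mathbb E_tv)^2+\tfrac1n\mathbb E_tv^2\le\mu\,\mathbb E_t[wv^2]+\tfrac1n\mathbb E_tv^2\le\mu\,\mathbb E_t[(w+1/n)v^2].$$
Hence $\chi\le1$. Take $\ell=Jv/(\chi\,\mathbb E_{t+1}v)$. Then $w'=\mathbb E_{t+1}v/(\mu v)$, which gives the first claim. The expectation in the second claim equals
$$\frac{Kv(y)}{\mu v(y)}\le\frac{Jv(y)}{\mu v(y)}\le w(y)+\frac1n.\qquad\square$$

**Proposition 7.** *Let $f\ge0$ and $Z=\mathbb Ef\le1$. Let $\mathbb G$ be the measure with density $f(x)$ with respect to $\Pr$. There are admissible positions $V_0,\dots,V_{L-1}$, with $V_j$ determined by $\mathcal F_{t_j}$, such that*
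$$\mathbb G\Big(\prod_je_{V_j}<\frac{\min(f(x),H)}{Z+4\epsilon}\Big)\le4\epsilon .$$

*Proof.* **Step 1: truncated regression.** For a set $A$ and an affine $\phi$, define the function
$$\Psi(A,\phi)=Mf\mathbf 1_A+\big(f\min(\phi,M)-\tfrac12\phi_+^2\big)\mathbf 1_{A^c}\ \le\ Mf.$$
Start with $A_{-1}=\emptyset$. For $t=0,\dots,\tau$, choose an affine $\phi_t$ that maximizes $\mathbb E_t\Psi(A_{t-1},\phi)$. With slack variables this is a concave quadratic program that is bounded above, so the maximum is attained. Put
$$U_t=(\phi_t)_+\mathbf 1_{A_{t-1}^c},\qquad A_t=A_{t-1}\cup\{\phi_t\ge M\}.$$
We call the points of $A_t$ *frozen*.

First-order optimality gives a function $\omega$ with values in $[0,1]$, equal to $1$ where $\phi_t<M$ and to $0$ where $\phi_t>M$, such that $g_t=\omega f\mathbf 1_{A_{t-1}^c}$ satisfies
$$\mathbb E_t[g_th]=\mathbb E_t[U_th]\ \text{ for all affine }h,\qquad f\mathbf 1_{A_t^c}\le g_t\le f\mathbf 1_{A_{t-1}^c}.\tag{5}$$
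For any affine $\phi$ we have, pointwise,
$$\min(\phi,M)\le\min(\phi_t,M)+\omega(\phi-\phi_t),$$
$$\tfrac12\phi_+^2\ge\tfrac12(\phi_t)_+^2+(\phi_t)_+(\phi-\phi_t)+\tfrac12\big(\phi_+-(\phi_t)_+\big)^2 .$$
The linear terms cancel by (5), leaving
$$\mathbb E_t\Psi(A_{t-1},\phi_t)-\mathbb E_t\Psi(A_{t-1},\phi)\ge\tfrac12\mathbb E_t\big[(U_t-\phi_+)^2\mathbf 1_{A_{t-1}^c}\big].\tag{6}$$

Let $\Psi_t=\mathbb E\Psi(A_{t-1},\phi_t)\le M$. Taking $\phi=0$ shows that $\Psi_t\ge0$ and $\mathbb EU_t^2\le2M$. For $s<t$ we also have
$$\Psi(A_{t-1},\phi_s)-\Psi(A_{s-1},\phi_s)\ge\tfrac12U_s^2\mathbf 1_{A_{t-1}}.$$
Adding this to (6) with $\phi=\phi_s$ gives
$$\mathbb E(U_t-U_s)^2\le2(\Psi_t-\Psi_s).\tag{7}$$
On $A_s\setminus A_{s-1}$ we have $U_s\ge M$ and $U_{s+1}=0$. Summing (7) over consecutive times therefore gives
$$\Pr[x\in A_{\tau-1}]\le2/M.\tag{8}$$

**Step 2: the cost of delay.** Let $\widetilde U_j=[U_{t_j}]_\beta$. Define martingales by $Y_0=Z$, $R_0=0$ and, for $t_j\le t<t_{j+1}$,
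$$Y_{t+1}-Y_t=(\mathbb E_{t+1}-\mathbb E_t)g_t,\qquad R_{t+1}-R_t=(\mathbb E_{t+1}-\mathbb E_t)(g_t-\widetilde U_j).$$
Put $g_{-1}=f$. The functions $g_t$ decrease, so induction gives
$$Y_t\ge\mathbb E_tg_{t-1}\ge\mathbb E_t[f\mathbf 1_{A_{t-1}^c}]\ge\mathbb E_tg_t=\mathbb E_tU_t.\tag{9}$$
We claim that $\mathbb E|R_\tau|\le\nu$. At slow steps, (5) lets us replace $g_t$ by $U_t$. There are then three contributions, each of $L^1$ norm at most $\nu/3$.

*Delay.* The terms $(\mathbb E_{t+1}-\mathbb E_t)(U_t-U_{t_j})$ are orthogonal, and at most $N-1$ of them are nonzero in each slow block. By (2) and (7), their sum has second moment at most
$$\sum_j\frac{N-1}n\cdot2(\Psi_{t_{j+1}}-\Psi_{t_j})\le2\gamma M=\nu^2/9.$$

*Rounding.* We have $\mathbb E|U_{t_j}-\widetilde U_j|\le\beta+(\beta/M)\mathbb EU_{t_j}^2\le3\beta$. The corresponding terms telescope within each slow block, and contribute at most $6L\beta=\nu/3$ in total.

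*Closing steps.* At a closing step $t=t_j$, let $d(y)$ count the coordinates in $I$ where $y$ differs from the more likely value under $Q_t$. This function is affine, and $\mathbb Ed^2\le n\,\mathbb Ed\le2nr$. For $u\ge0$, separating the outcome $d=0$ from the other outcomes gives
$$\mathbb E\big[|\mathbb E_{t+1}u-\mathbb E_tu|\ \big|\ \mathcal F_t\big]=2\,\mathbb E\big[(\mathbb E_tu-\mathbb E_{t+1}u)_+\mid\mathcal F_t\big]\le2\big(\mathbb E_t[ud]+\mathbb E_tu\,\mathbb E_td\big).$$
For $u=g_t$, by (5), and for $u=\widetilde U_j\le U_t$, this is at most $4\sqrt{\mathbb E_tU_t^2\,\mathbb E_td^2}$. Each closing step thus contributes at most $16\sqrt{Mnr}$, and (4) proves the claim.

It follows that $\Pr[\max_t|R_t|>\epsilon]\le\nu/\epsilon$, and that $R$ has $L^1$ norm at most $\nu$ at every stopping time.

**Step 3: sets that cover the frozen points.** Put $t_{-1}=-1$, and define
$$I_t=\sum_{s\le t}Q_s(A_s\setminus A_{s-1})\quad(t<\tau),\qquad C_j=\sum_{i\le j}Q_{t_i}(A_{t_i}\setminus A_{t_{i-1}})\quad(j<L).$$
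Both sequences are nondecreasing. By (8), their final values have mean at most $2/M$.

We maintain a function $w$, initially $1$. At each time $t<\tau$ we do the following.

- If $I_t\le\alpha$, add $\mathbf 1_{A_t\setminus A_{t-1}}/\alpha$ to $1/w$. In either case, call the current function $w_t$.
- If the next step is slow, update $w$ by Lemma 6. If it is closing, reset $w$ to $1$.

On every history, $1\le\mathbb E_t[1/w_t]\le2$. Writing $w=p/q$, the updates are the operations (3). So there is a rational set $S_j$ that agrees with $\{w_{t_j}\le2\alpha/\epsilon\}$ on $\operatorname{supp}Q_{t_j}$. By Markov's inequality, $Q_{t_j}(S_j)\le4\alpha/\epsilon$.

Let $\mathcal B_1$ be the following event: $x$ is first frozen at a time $t<\tau$ with $I_t\le\alpha$, but $x\notin S_j$ for the first grid time $t_j\ge t$.

To bound it, condition on $x$ and on the history up to such a time $t$. Then $w_t(x)\le\alpha$. At most $N-1$ steps separate $t$ from $t_j$, and all of them are slow. Additions to $1/w$ only decrease $w$, so Lemma 6 bounds the conditional mean of $w_{t_j}(x)$ by $\alpha+\gamma\le2\alpha$. Markov's inequality applies for every value of $x$, and hence
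$$\mathbb G(\mathcal B_1)\le\epsilon.$$

Let $j^*$ be the first index with $C_{j^*}>\alpha$, or $\infty$ if there is none. Put $B_{-1}=\emptyset$ and
$$B_j=A_{t_j}\quad(j<j^*),\qquad B_j=A_{t_{j^*-1}}\cup S_{j^*}\quad(j\ge j^*).$$
These sets increase. On every history, their cumulative price satisfies
$$\pi_j:=H\sum_{i\le j}Q_{t_i}(B_i\setminus B_{i-1})\le H(\alpha+4\alpha/\epsilon)\le\epsilon .$$

**Step 4: the positions.** Let $\chi_j=1$ if $R_{t_i}\le\epsilon$ for all $i\le j$, and let $\chi_j=0$ otherwise. Define
$$V_j=\chi_j\big(\widetilde U_j-\mathbb E_{t_j}\widetilde U_j+Y_{t_j}-R_{t_j}+\epsilon\big)+\big(H\mathbf 1_{B_j}+3\epsilon-\pi_j\big)-r_j .$$
Here $r_j\in[j\beta,(j+1)\beta)$ is chosen to make the constant term a multiple of $\beta$. In particular $r_j\le\epsilon$.

By (9), the first summand has a nonnegative constant term. So the constant term of $V_j$ is at least $\epsilon$, and $V_j\ge H$ on $B_j$. For $t\in[t_j,t_{j+1}]$, the first summand has $Q_t$-mean $\chi_j(Y_t-R_t+\epsilon)$, which is therefore nonnegative. This gives
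$$\mathbb E_tV_j\ge\chi_j(Y_t-R_t+\epsilon),\qquad\mathbb E_{t_j}V_j\le\mathbb E_{t_j}V_{j-1},\qquad\mathbb E_0V_0\le Z+4\epsilon.\tag{10}$$
The middle inequality holds because $\chi_j\le\chi_{j-1}$, $r_j\ge r_{j-1}$, and the enlargement of $B_j$ is paid for by $\pi_j$.

Say that the *ceiling is reached* if $\mathbb E_tV_j\ge H$ for some $j$ and some $t\in[t_j,t_{j+1}]$. Up to and including the first such block, (10) gives $\mathbb E_{t_j}V_j<H$. So these positions belong to $\mathcal V$ and are admissible. After that block we use constant positions instead.

By (10), the product of the payoffs is at least $H/(Z+4\epsilon)$ if the ceiling is reached. Otherwise it is at least $V_{L-1}(x)/(Z+4\epsilon)$.

**Step 5: the exceptional event.** Let $\sigma$ be the first time $t$ at which $|R_t|>\epsilon$, or $I_t>\alpha$, or $t=t_{j^*}$. Put $\sigma=\infty$ if there is no such time. Steps 2 and 3 give
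$$\Pr[\sigma<\infty]\le\frac\nu\epsilon+\frac4{M\alpha}=\frac{2\epsilon}H.$$
Let $\mathcal B_2$ be the event that $\sigma<\infty$, $Y_\sigma\le H+|R_\sigma|$ and $x\notin A_{\sigma-1}$. Conditioning on $\mathcal F_\sigma$ and using (9), we obtain
$$\mathbb G(\mathcal B_2)\le\mathbb E\big[\mathbf 1_{\sigma<\infty}(H+|R_\sigma|)\big]\le2\epsilon+\nu\le3\epsilon .$$
Outside $\mathcal B_1\cup\mathcal B_2$, one of three cases occurs.

**Case 1.** The point $x$ is first frozen at a time $t<\min(\sigma,\tau)$. Then $I_t\le\alpha$, and the first grid time $t_j\ge t$ has $j\le\min(j^*,L-1)$. So $x\in A_{t_j}\cap S_j\subseteq B_j\subseteq B_{L-1}$. Hence $\mathbb E_\tau V_{L-1}=V_{L-1}(x)\ge H$, and the ceiling is reached.

**Case 2.** We have $\sigma<\infty$ and $Y_\sigma>H+|R_\sigma|$. Then $\sigma>0$, so $\sigma\in(t_j,t_{j+1}]$ for some $j$, and $\chi_j=1$. By (10), the ceiling is reached.

**Case 3.** We have $\sigma=\infty$ and $x\notin A_{\tau-1}$. By (10) and (9), $V_{L-1}(x)\ge Y_\tau\ge f(x)$.

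In each case, the product of the payoffs is at least $\min(f(x),H)/(Z+4\epsilon)$. $\square$

### B.3 Correctness of $\mathsf{Score}$

**Lemma 8.** *Let a filter $F$ accept $y$ with probability $a(y)$. Put $f=aP/Q$ on $\operatorname{supp}Q$, $Z=\mathbb Ef$, and $s=\mathsf{Score}(F,x)$. Let $\mathbb G$ have density $f(x)$ with respect to $\Pr$, which now includes the algorithm's randomness. Then $\mathbb Es\le1$. If the sampler is $\theta$-self-reducible with $\theta$ as in (4), there is an event $\Gamma$ such that*
$$\mathbb G(\Gamma^c)\le5\epsilon,\qquad\int_\Gamma\sqrt{\min(f,H)/s}\;d\mathbb G\le e^\epsilon Z\sqrt{Z+4\epsilon}.$$

*Proof.* Each learned payoff is a mixture of payoffs of conditional mean at most $1$. Given the history, it is independent of $x$ and of the next block. Hence $\mathbb Es\le1$.

Take the positions of Proposition 7. Fix a history of positive $\mathbb G$-measure at time $t_j$, with subcube $\rho$. For $y\in\rho$, run $\mathsf{Learn}$ and $F(y)$ independently. If $F$ accepts, run the block on $y$ and put $\psi=\sqrt{e_{V_j}/\widehat e}-1$. Otherwise put $\psi=0$. Let $\bar\psi(y)\le\kappa$ be the mean of $\psi$.

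The gains in $\mathsf{Learn}$ lie in an interval of length $\kappa^2$, and their weighted average is zero. The regret bound therefore makes the average gain of $V_j$ at most $\epsilon^2/(2L)$. For $y\sim D_\rho$, the variable $2\psi+\psi^2$ has the law of that gain in a uniformly chosen round. By Jensen's inequality,
$$\mathbb E_{D_\rho}[2\bar\psi+\bar\psi^2]\le\epsilon^2/(2L).$$

Write $h=\sqrt{P|_\rho}-\sqrt{D_\rho}$. Then $P|_\rho=D_\rho+2h\sqrt{D_\rho}+h^2$ and $\sum h^2=2d_H^2(D_\rho,P|_\rho)$. Since $2\bar\psi h\sqrt{D_\rho}\le\frac12\bar\psi^2D_\rho+2h^2$, we get
$$\mathbb E_{P|_\rho}\bar\psi\le\tfrac12\mathbb E_{D_\rho}[2\bar\psi+\bar\psi^2]+(\kappa+2)\sum h^2\le\frac{\epsilon^2}{2L}+3\kappa\,d_H^2(D_\rho,P|_\rho).$$
Let $\Delta_j$ be the right side divided by $\mathbb E_{P|_\rho}a$.

Under $\mathbb G$, given the history and the earlier learned payoffs, $x$ has law proportional to $aP|_\rho$. The conditional mean of $\sqrt{e_{V_j}/\widehat e}$ is therefore at most $1+\Delta_j\le e^{\Delta_j}$. With $\Delta=\sum_j\Delta_j$, iterating gives
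$$\int e^{-\Delta}\sqrt{\textstyle\prod_je_{V_j}/s}\;d\mathbb G\le Z.\tag{11}$$

The $\mathbb G$-measure of a history is its probability under $x\sim P$, multiplied by $\mathbb E_{P|_\rho}a$. Once its coins are fixed, the schedule up to $t_j$ is a decision tree, which we stop early on subcubes of $Q$-mass zero. Definition 1 and (4) now give
$$\int\Delta\,d\mathbb G\le\epsilon^2/2+3\kappa L\theta\le\epsilon^2.$$
Let $\Gamma$ be the event that $\Delta\le\epsilon$ and the exceptional event of Proposition 7 does not occur. Then $\mathbb G(\Gamma^c)\le5\epsilon$, and (11) gives the stated bound. $\square$

### B.4 Correctness of $\mathsf{RobustProbeEst}$

Given $\widehat Z$, flagging is a randomized test. Let $\mathrm{Adv}$ be its probability of flagging under $P$ minus its probability under $Q$. By Hoeffding's inequality, with probability at least $1-\delta$ all three empirical fractions in Algorithm 1 are within $\epsilon$ of their means. In that event $|\widehat d-\mathrm{Adv}|\le2\epsilon$.

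Every test has $\mathrm{Adv}\le d_{TV}(P,Q)$. This proves part 1 of Theorem 1.

For part 2, let $f_i,s_i,\mathbb G_i$ be the objects of Lemma 8 for the filter $F_i$, and let $Z=\mathbb Ef_1$. We have $f_1\le f_0=P/Q$. Since $\mathbb Es_0\le1$, the filter $F_1$ rejects $x\sim Q$ with probability at most $\epsilon$. Lemma 8 for $F_0$ and Markov's inequality give
$$\mathbb G_1(f_1>H)\le\mathbb G_0(f_0>H,\ s_0\le1/\epsilon)\le5\epsilon+2/\sqrt{H\epsilon}=7\epsilon .$$

We next show that
$$\mathbb E|f_1-Zs_1|=O(\sqrt\epsilon).\tag{12}$$
Assume $Z>0$, and put $u=Zs_1/f_1$. Take the event of Lemma 8 for $F_1$ and intersect it with $\{f_1\le H\}$. The resulting event $\Gamma'$ satisfies
$$\mathbb G_1(\Gamma')\ge Z-12\epsilon,\qquad\int_{\Gamma'}u^{-1/2}d\mathbb G_1\le e^\epsilon\sqrt{Z(Z+4\epsilon)}\le Z+5\epsilon .$$
Also $\int u\,d\mathbb G_1\le Z$, so $\int u^{1/2}d\mathbb G_1\le Z$ by Cauchy–Schwarz. Therefore
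$$\tfrac14\int_{\Gamma'}\ln^2u\;d\mathbb G_1\le\int_{\Gamma'}\big(u^{1/2}+u^{-1/2}-2\big)\,d\mathbb G_1\le29\epsilon .$$
Since $\mathbb E[Zs_1]\le\mathbb Ef_1$ and $(1-u)_+\le\min(1,|\ln u|)$, we obtain
$$\mathbb E|f_1-Zs_1|\le2\int(1-u)_+\,d\mathbb G_1\le2\big(\sqrt{116\epsilon}+12\epsilon\big).$$
This proves (12).

Now fix $\widehat Z$ with $|\widehat Z-Z|\le\epsilon$. Adding the two error probabilities of the test gives
$$\begin{aligned}1-\mathrm{Adv}&\le\mathbb E\big[f_1\mathbf 1_{\widehat Zs_1\le1}+\mathbf 1_{\widehat Zs_1>1}\big]+\epsilon\\&\le\mathbb E\min(f_1,1)+\mathbb E|f_1-\widehat Zs_1|+\epsilon\\&\le1-d_{TV}(P,Q)+O(\sqrt\epsilon).\end{aligned}$$
The last line uses (12), $\mathbb Es_1\le1$, and $\mathbb E\min(f_0,1)=1-d_{TV}(P,Q)$. For small enough $c_0$, part 2 follows.

### B.5 Sample Complexity

There are $2^{O(\tau n^2)}$ union sets. A function $[\phi_+]_\beta$ is determined by at most $M/\beta^2$ halfspaces.

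To count rational sets, first fix the types of the operations in (3) and their union sets. Membership is then determined by the signs of $2^n$ polynomials, of degree at most $2\tau$, in the at most $2\tau(n+1)$ coefficients of the affine functions. The sign-pattern bound gives $\ln|\mathcal V|\le(nT/\zeta)^{O(1)}$, and hence $m\le(nT/\zeta)^{O(1)}$.

A call to $\mathsf{Score}(F_0,\cdot)$ takes $Lm$ samples. A call to $\mathsf{Score}(F_1,\cdot)$ takes at most $Lm(1+Lm)$. The total is $O(kL^2m^2)$, which completes the proof of Theorem 1. $\square$

## C Correctness of Tester

*Completeness.* If $d_{TV}(P,Q)\le\eta_1$, part 1 of Theorem 1 gives $\widehat d\le\eta_1+\zeta<(\eta_1+\eta_2)/2$.

*Soundness.* If $d_{TV}(P,Q)\ge\eta_2$ and the sampler is $(\zeta^C/T)$-self-reducible, part 2 gives $\widehat d\ge\eta_2-\zeta>(\eta_1+\eta_2)/2$.

Each bound holds with probability at least $1-\delta$. This proves Theorem 5. $\square$

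## D Construction of Schedules

We prove Theorem 2. Let $C_{ij}$ be the covariance of $x_i$ and $x_j$ under $Q_t$. Sums range over nonconstant coordinates. Revealing $x_j$ lowers the expected variance of a function $u$ by
$$\operatorname{Var}_t(\mathbb E_t[u\mid x_j])=\operatorname{Cov}_t(u,x_j)^2/C_{jj}.$$

The *influence rule* on a set $I$ of coordinates is
$$\lambda_j=C_{jj}/W_j,\qquad W_j=\sum_{i\in I}|C_{ij}|,$$
for nonconstant $j\in I$. All other rates are zero.

This rule satisfies (1). Indeed, put $h_j=\operatorname{Cov}_t(u,x_j)/W_j$ and $h=\sum_{j\in I}h_jx_j$. The left side of (1) is $S=\sum_jW_jh_j^2=\operatorname{Cov}_t(u,h)$. Moreover,
$$\operatorname{Var}_t(h)\le\sum_{i,j\in I}|C_{ij}|\frac{h_i^2+h_j^2}2=S.$$
Cauchy–Schwarz gives $S\le\operatorname{Var}_t(u)$.

**Arbitrary targets.** Use the influence rule on $[n]$. Let $\sigma_i=\sqrt{C_{ii}}$, let $c_{ij}$ be the correlations, and put
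$$\Phi=\sum_i\sigma_i,\qquad a_j=\sum_i\sigma_ic_{ij}^2\ge\sigma_j.$$
By concavity of the square root, revealing $x_j$ lowers the expectation of $\Phi$ by at least $a_j/2$. By Cauchy–Schwarz,
$$\lambda_j=\frac{\sigma_j}{\sum_i\sigma_i|c_{ij}|}\ge\frac{\sigma_j}{\sqrt{a_j\Phi}}.$$
So one step lowers $\Phi$ in expectation by at least
$$\frac1{2n}\sum_j\lambda_ja_j\ge\frac1{2n\sqrt\Phi}\sum_j\sigma_j^{3/2}\ge\frac{\Phi}{2n^{3/2}}.$$
After $O(n^{3/2}\log(n/r))$ steps we have $\mathbb E\sum_iC_{ii}\le\mathbb E\Phi\le r$, and we close.

**Spectrally independent targets.** The constant rates $1/b$ satisfy (1), since the Gram matrix of the standardized coordinates has norm at most $b$. After $\lceil nb\ln(n/r)\rceil$ steps, the expected number of unrevealed coordinates is at most $r$.

**Positively correlated targets.** Use the influence rule on $I=[n]$, and let $X=\sum_{i\in I}x_i$, after complementing coordinates. Here $W_j=\operatorname{Cov}_t(X,x_j)$. So one step lowers the expected variance of $X$ by exactly
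$$\frac1n\sum_j\lambda_j\frac{W_j^2}{C_{jj}}=\frac1n\sum_jW_j=\frac1n\operatorname{Var}_t(X).$$
Since $\sum_{i\in I}C_{ii}\le\operatorname{Var}_t(X)\le n^2$, we can close $I$ with risk at most $r$ after $O(n\log(n/r))$ steps. The same argument applies to any set $I$ whose covariances stay nonnegative while its coordinates are revealed.

**Affine targets.** Under each $Q_t$, the nonconstant coordinates fall into classes. Coordinates in one class agree up to complementation, and coordinates in different classes are uncorrelated. Under the influence rule, each class is revealed with probability $1/n$. Classes never split, so their expected number shrinks by a factor of at least $1-1/n$ per step. Hence $O(n\log(n/r))$ steps suffice.

**Linear extensions.** Delete the elements that are comparable to all others. At most $2n$ elements remain. We maintain an ordered partition of them, initially with one part, such that all comparisons between different parts are determined.

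In each phase, choose a uniform pivot in every part, as in quicksort. Let $I$ consist of the coordinates that compare a pivot $p$ with another element $a$ of its part, oriented as $\mathbf 1[p<a]$.

Throughout the phase, the orders on different parts are independent under $Q_t$. Each is a uniform linear extension of a poset. The XYZ inequality therefore makes all covariances in $I$ nonnegative. By the positively correlated case, we can close $I$ with risk at most $r$ after $O(n\log(n/r))$ slow steps. Each part then splits into its pivot, the elements below the pivot, and the elements above it.

The pivot's rank within its part is uniform. So the expected number of pairs that share a part is multiplied by at most $2/3$ in each phase. After $O(\log(n/r))$ phases it is at most $r$, and we close $[n]$. This gives $T=O(\log^2(n/r))$. $\square$

## E Lower Bounds

The notation in this section is independent of that in Section B.

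### E.1 Proof of Theorem 3

We hide a small perturbation at each of many scales. On any one subcube, the coarse perturbations are almost constant and the fine ones look like independent noise. At most one scale lies between them, and the sampler omits it.

**Construction.** Fix a large constant $K$, and then a constant $C_1$ much larger than $K^2$. Put
$$\ell=\lceil C_1/\theta\rceil,\qquad a=K/\sqrt\ell\le1,\qquad R=\lfloor n^{1/(4\ell)}\rfloor.$$
For large $C$ and $n$, the hypothesis on $\theta$ gives $R\ge\max(8\ell,\log n)$.

For $j\in[\ell]$, let $s_j=R^j\le n^{1/4}$ and $r_j=\lfloor n/2-n/s_j\rfloor$. Let $B_j(x)$ be the Hamming ball of radius $r_j$ about $x$, and let $v_j$ be its size. Form a set of *centers* $\mathcal C_j$ by including each point independently with probability $1/v_j$. Define
$$b_j(x)=\min\Big(1,\ \frac{(r_j-\operatorname{dist}(x,\mathcal C_j))_+}{s_j}\Big).$$
This value depends only on $\mathcal C_j\cap B_j(x)$ and increases with $\mathcal C_j$. Flipping one bit of $x$ changes it by at most $1/s_j$.

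For a subcube $\rho$ of dimension $d$, call $j$ *fine* if $d\ge s_j^2R$, and *coarse* if $d<s_j^2/R$. At most one level is neither. Put
$$F_\rho(x)=\exp\Big(-a\sum_{j\text{ fine}}b_j(x)\Big).$$
Let $Z_\rho$ be the average of $F_\rho$ over $\rho$. Let $D_\rho$ have density $F_\rho/Z_\rho$ with respect to the uniform distribution on $\rho$. On the whole cube every level is fine.

Below, $\mathbb E$ is over the centers. By symmetry, $\mu_\rho=\mathbb EF_\rho(x)\ge e^{-\ell}$ does not depend on $x$.

**Claim 9.** *For every choice of centers and every $\rho$, $d_H^2(D_\rho,P|_\rho)\le\theta$.*

*Proof.* Assume $d\ge1$. The sum of the coarse $b_j$ has bounded differences $2/\sqrt{dR}$. It is therefore within $1$ of its average over $\rho$, except on a $2e^{-R/2}$ fraction of $\rho$.

Both $D_\rho$ and $P|_\rho$ have density at most $e^\ell$. So each gives the exceptional set mass at most $2e^{\ell-R/2}=O(1/\ell)$.

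Off that set, the sum of $b_j$ over the levels that are not fine stays in an interval of length $3$. After conditioning on its complement, the two distributions thus have ratio in $[e^{-3a},e^{3a}]$, and squared Hellinger distance $O(a^2)$. The triangle inequality gives $d_H^2(D_\rho,P|_\rho)=O(K^2/\ell)\le\theta$. $\square$

**Claim 10.** *Fix points $x_1,\dots,x_q$. Let $\Pi\ge0$ depend only on the sets $\mathcal C_j\cap B_j(x_t)$, for $j\in[\ell]$ and $t\in[q]$. Put $\iota=3e^{-R/4}$. Then, for every $\rho$,*
$$\mathbb E[\Pi Z_\rho]\le(1+q\iota)\,\mu_\rho\,\mathbb E\Pi .$$

*Proof.* Let $x$ and $y$ differ in $k$ coordinates. Consider a uniform point on a sphere of radius at most $r_j$ about $x$. On average it differs from $x$ in at most $k(1/2-1/s_j)$ of those coordinates. By Hoeffding's bound, it is at least as close to $y$ as to $x$ with probability at most $e^{-2k/s_j^2}$. Symmetry between $x$ and $y$ gives
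$$|B_j(x)\cap B_j(y)|\le2v_je^{-2k/s_j^2}.$$
A uniform $y\in\rho$ has distance at least $d/4$ from $x$, except with probability $e^{-d/8}$. So if $j$ is fine, the average of $|B_j(x)\cap B_j(y)|/v_j$ over $y\in\rho$ is at most $3e^{-R/2}$.

Compute $F'_\rho$ as $F_\rho$, but after deleting the centers in all the sets $\mathcal C_j\cap B_j(x_t)$. Then $F'_\rho\ge F_\rho$, and $F'_\rho$ is independent of $\Pi$. The two functions differ at $y$ only if some deleted center of a fine level $j$ lies in $B_j(y)$. The average of $\mathbb EF'_\rho(y)$ over $y\in\rho$ is therefore at most
$$\mu_\rho+3q\ell e^{-R/2}\le(1+q\iota)\mu_\rho,$$
where we used $\ell e^\ell\le e^{R/4}$. $\square$

**Claim 11.** *With probability at least $0.98$, $P$ is $0.99$-far from uniform.*

*Proof.* First we show that each $b_j(x)$ takes both values $0$ and $1$ with probability $\Omega(1)$. We have $\Pr[b_j(x)=0]\ge(1-1/v_j)^{v_j}\ge1/4$.

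Write $r=r_j$ and $s=s_j$. Summing a geometric series gives
$$v_j\le\binom nr\frac{n-r}{n-2r}\le\frac s2\binom nr.$$
For $r-2s\le k\le r$, we have $\binom n{k-1}/\binom nk\ge1-6/s$. So the ball of radius $r-s$ has at least $s\,e^{-24}\binom nr$ points, and $\Pr[b_j(x)=1]=\Omega(1)$.

It follows that $\operatorname{Var}(e^{-ab_j(x)/2})\ge c_1a^2$ for an absolute constant $c_1>0$. Hence
$$\big(\mathbb Ee^{-ab_j(x)/2}\big)^2\le(1-c_1a^2)\,\mathbb Ee^{-ab_j(x)}.$$
Write $F,Z,\mu$ for the quantities of the whole cube. Multiplying over the independent levels gives $\mathbb E\sqrt{F(x)}\le\sqrt\mu\,e^{-c_1K^2/2}$.

Claim 10 with $\Pi=F(x)$, averaged over $x$, gives $\operatorname{Var}Z\le\iota\mu^2$. By Chebyshev's and Markov's inequalities, with probability at least $0.98$ we have both
$$Z\ge\mu/4\qquad\text{and}\qquad2^{-n}\sum_x\sqrt{F(x)}\le100\sqrt\mu\,e^{-c_1K^2/2}.$$
In that event,
$$1-d_{TV}(P,\text{uniform})\le2^{-n}\sum_x\sqrt{F(x)/Z}\le200\,e^{-c_1K^2/2}\le0.01$$
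for large $K$. $\square$

**Indistinguishability.** Fix the algorithm's coins and a transcript $(\rho_1,x_1,\dots,\rho_q,x_q)$. Put $\Pi=\prod_tF_{\rho_t}(x_t)$. Let $\widetilde{\mathbb E}$ be expectation over the centers after reweighting by $\Pi$.

The probability of this transcript under our random sampler, divided by its probability under the uniform sampler, is
$$\mathbb E\frac{\Pi}{\prod_tZ_{\rho_t}}\ \ge\ \mathbb E\Pi\cdot\exp\Big(-\sum_t\widetilde{\mathbb E}\ln Z_{\rho_t}\Big)\ \ge\ \frac{\mathbb E\Pi}{\prod_t\widetilde{\mathbb E}Z_{\rho_t}}\ \ge\ (1+q\iota)^{-q}\ \ge\ 1-q^2\iota .$$
The first two inequalities are Jensen's. The third uses Claim 10 and Harris's inequality, which gives $\mathbb E\Pi\ge\prod_t\mu_{\rho_t}$.

The two laws of the transcript are therefore within $q^2\iota$ in variation distance. By Claims 9 and 11, a tester must distinguish them with advantage at least $0.3$. Hence $q\ge e^{R/8}/4\ge\exp(n^{c\theta})$ for a small constant $c>0$. $\square$

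### E.2 Proof of Theorem 4

Let $m=\lfloor\theta n/50\rfloor$ and $b=10/\sqrt n$. Give each prefix $u$ an independent uniform sign $\sigma_u$.

When restricted to a prefix, the sampler makes its first $m$ free bits fair, or all of them if fewer remain. After that, it extends the current prefix $u$ by $1$ with probability $(1+b\sigma_u)/2$. The empty prefix defines $P$. On all other subcubes, set $D_\rho=P|_\rho$.

For a fair bit and a biased bit, the affinity $1-d_H^2$ lies in $[1-b^2/2,\ 1-b^2/8]$. The rules generating $D_\rho$ and $P|_\rho$ differ in at most $m$ positions, so
$$d_H^2(D_\rho,P|_\rho)\le mb^2/2\le\theta.$$
The affinity of $P$ with the uniform distribution is at most $(1-b^2/8)^{n/2}<0.01$. So $P$ is $0.99$-far from uniform.

Reveal the signs only when they are used. Every revealed sign then belongs to a prefix of an earlier answer. A query with at most $m$ free bits gets a uniform answer. For any other query, the prefix reached after the $m$ fair bits is a prefix of an earlier answer with probability at most $q2^{-m}$. If it is not, all remaining signs are fresh and the remaining bits are uniform.

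Thus $q$ answers can be coupled with those of the uniform sampler, except with probability $q^22^{-m}$. A tester needs $q^22^{-m}\ge1/3$, which gives $q\ge2^{\theta n/100-2}$. $\square$
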